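# Robust efficiency for all bounded losses in a continuous time regression with martingale noise from discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodic signal from a Sobolev ball of smoothness $k$ is observed over $n$ periods, $p$ times per period, in a martingale noise with unknown distribution. The variance rate of the noise is at most a known number $\sigma$, and its jumps satisfy a moment condition of order $m>2$. No independence, stationarity or density is assumed. For each fixed $\varepsilon>0$ we find, up to a logarithmic factor, the smallest total variation error with which one randomization can turn these data into the Gaussian white noise model of level $(1+\varepsilon)\sigma$. The largest excess of the robust minimax risk over the Gaussian one, among losses with values in $[0,1]$, obeys the same bounds. Both quantities tend to zero if and only if $p/n^{1/(2k)}\to\infty$ and $k$ exceeds an explicit threshold. For fourth moments the threshold is $3/4$ under a pointwise bound and $1$ under a bound in the mean. Two examples show that the conditions under which Konev and Pergamenchtchikov obtain efficiency for the quadratic risk do not give efficiency for all bounded losses.

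*Keywords:* Martingale noise; Discrete data; Robust risk; Le Cam deficiency; Sampling frequency; Lower bounds.

*AMS Subject Classifications:* Primary: 62G08, 62B15; Secondary: 62G35, 60G44

## 1 Introduction

Let a signal be transmitted according to the equation

$$dy_t=S(t)dt+d\xi_t,\qquad 0\le t\le n,\quad y_0=0. \tag{1.1}$$

Here $n\ge3$ is an integer and $S$ is an unknown 1-periodic function from the Sobolev ball

$$W_r^k=\Big\{S:\ \sum_{j\ge1}(1+\varpi_j^2)^k(S,\phi_j)^2\le r\Big\},\qquad k>0,\ r>0, \tag{1.2}$$

where $(\phi_j)$ is the trigonometric basis of $\mathcal L_2[0,1]$ and $\varpi_j=2\pi[j/2]$. The noise is a square integrable cadlag martingale on some filtered probability space, with $\xi_0=0$ and

$$\langle\xi\rangle_t-\langle\xi\rangle_s\le\sigma(t-s),\qquad s\le t. \tag{1.3}$$

The bound $\sigma>0$ is known. By (1.3), the compensator of the jump measure of $\xi$ has the form $\Pi_t(dx)dt$ (see [7] for these notions). We assume that, for some $m>2$, $1\le q\le\infty$ and $\kappa^*>0$,

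$$\Big(\frac1n\int_0^n\mathbf E\,\kappa_t^q\,dt\Big)^{1/q}\le\kappa^*,\qquad \kappa_t=\int|x|^m\,\Pi_t(dx). \tag{1.4}$$

For $q=\infty$ this means $\kappa_t\le\kappa^*$. We write $\mathcal Q_n$ for the family of the distributions of all such noises. The available data are

$$(y_{j/p})_{0\le j\le np}, \tag{1.5}$$

where $p$ is a positive integer. The value $p=\infty$ stands for observation of the whole path.

Konev and Pergamenchtchikov [8] studied the data (1.5) for semimartingale noises under the robust quadratic risk, that is, the maximum of the risk over the noise family. They proved that, for $p\ge n^{5/6+\delta}$ with $\delta>0$, a model selection procedure attains the Pinsker bound [14] of the white noise model. Barbu, Beltaief and Pergamenshchikov [2] extended this approach to semi-Markov noises, and Pchelintsev, Pergamenshchikov and Povzun [13] to shrinkage estimates. These results concern one loss function. They leave open whether the discrete data are as good as the white noise model for tests, confidence sets and other norms.

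This paper determines when that is the case. Fix $\varepsilon>0$. Let $\mathbf P^0_S$ be the distribution of the path (1.1) with $\xi=\sqrt{(1+\varepsilon)\sigma}\,w$, where $w$ is a standard Brownian motion. Let $\mathbf P^{p}_{S,Q}$ be the distribution of (1.5) under the noise law $Q$. For a loss $L(S,\cdot)$ with values in $[0,1]$ on a Polish space of decisions, put

$$\mathcal R^*_{n,p}(L)=\inf_{\widehat a}\sup_{S\in W^k_r}\sup_{Q\in\mathcal Q_n}\mathbf E^p_{S,Q}L(S,\widehat a),\qquad \mathcal R^0_n(L,\varepsilon)=\inf_{\widehat a}\sup_{S\in W^k_r}\mathbf E^0_SL(S,\widehat a).$$

The infima are over randomized rules based on the respective observations. We study

$$\mathbf D_{n,p}=\sup_L\big(\mathcal R^*_{n,p}(L)-\mathcal R^0_n(L,\varepsilon)\big),\qquad \Delta_{n,p}=\inf_K\sup_{S\in W^k_r}\sup_{Q\in\mathcal Q_n}\|K\mathbf P^p_{S,Q}-\mathbf P^0_S\|_{TV}, \tag{1.6}$$

where $K$ runs over Markov kernels and $\|P-P'\|_{TV}=\sup_A|P(A)-P'(A)|$. The second quantity is the Le Cam deficiency [9] with $Q$ as a nuisance parameter. Composing $K$ with a decision rule shows that $\mathbf D_{n,p}\le\Delta_{n,p}$.

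Our main result is that, with positive constants independent of $n$ and $p$,

$$c\min\big(1,\ \sqrt n\,p^{-k}+n^{-\gamma}\big)\le\mathbf D_{n,p}\le\Delta_{n,p}\le C\big(\sqrt n\,p^{-k}+n^{-\gamma}(\ln n)^{4m-3}\big),$$

where

$$\gamma=\frac{(2k-1)(m-2)\bar q-2}{2\big((2k+m-2)\bar q+2\big)},\qquad \bar q=\min(q,2). \tag{1.7}$$

The comparison of regression with white noise began with Brown and Low [3], and Reiß [16] gives rates on Sobolev balls. Both papers treat Gaussian errors, as does Carter [5], who allows an unknown variance. Grama and Nussbaum [6] consider independent observations from a known regular parametric family. Cai and Zhou [4] use local medians for i.i.d. errors with an unknown density. The setting closest to ours is that of Mariucci [11], where compound Poisson jumps are filtered out of a Brownian noise with deterministic volatility. For a growing time interval, that paper assumes a bounded expected total number of jumps.

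These equivalence results need no increase of the noise level. Ours is one-sided, as it must be because $\mathcal Q_n$ contains the zero noise, and it gives up the factor $1+\varepsilon$. In return it covers dependent, nonstationary and singular noises, and it comes with a matching lower bound.

The upper bound rests on the product $\prod(1+itx_l)$, which McLeish [12] used to prove the martingale central limit theorem. We use it as a signed kernel that reproduces a Gaussian density without bias, and we show that this kernel is almost positive. Signed kernels are also corrected into Markov kernels, for known noise distributions, by Lou, Bresler and Pananjady [10]. The lower bound hides the signal in the compensator of rare jumps, in the spirit of Bahadur and Savage [1]. Its loss puts a threshold on the number of correctly recovered signs, as in Ray and Schmidt-Hieber [15].

Section 2 lists examples. Section 3 constructs the randomization. Section 4 states the bounds and the two counterexamples, and Section 5 proves them. Technical lemmas are collected in the Appendix. The letters $c,C$ denote positive constants that may depend on $k,r,\sigma,m,q,\kappa^*,\varepsilon$, but not on $n,p,S,Q$.

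## 2 Examples

### 2.1 Brownian and compound Poisson noise with varying weights

Let

$$d\xi_t=\sqrt{\varrho_1(t)}\,dw_t+\sqrt{\varrho_2(t)}\,dz_t,\qquad \varrho_1(t)+\lambda\varrho_2(t)\le\sigma, \tag{2.1}$$

where $z$ is a compound Poisson process of intensity $\lambda\ge\lambda_*>0$. Its jumps satisfy $\mathbf EY=0$, $\mathbf EY^2=1$ and $\mathbf EY^4\le m_4$. This is the martingale example of [8] with a constant upper envelope. Here $\varrho_1,\varrho_2$ may be arbitrary nonnegative predictable processes.

For $m=4$ one has $\kappa_t=\lambda\varrho_2^2(t)\mathbf EY^4\le\sigma^2m_4/\lambda_*$. So (1.4) holds with $q=\infty$, and

$$\gamma=\frac{4k-3}{4k+6}.$$

### 2.2 Fourth moments bounded in the mean

For $m=4$ and $q=1$, condition (1.4) reads $\mathbf E\sum_{t\le n}|\xi_t-\xi_{t-}|^4\le\kappa^*n$. Large jumps may now be concentrated in a small part of the period. In this case

$$\gamma=\frac{k-1}{k+2}.$$

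### 2.3 Ornstein–Uhlenbeck noise

The other example in [8] includes the processes

$$d\xi_t=a\xi_tdt+\sqrt\sigma\,dw_t,\qquad \xi_0=0,\quad -a_*\le a\le0. \tag{2.2}$$

For $a<0$ they are not martingales. Theorem 4.5 shows that our upper bound does not extend to them.

## 3 Randomization procedure

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. For a finite real sequence $x=(x_l)$ we set

$$f_x(y)=\prod_l\Big(1-x_l\frac{d}{dy}\Big)\varphi(y),\qquad g_x=\frac{f_x^+}{\int f_x^+}. \tag{3.1}$$

Since $\int f_x=1$, the function $g_x$ is a well defined probability density.

Choose $0<\eta<1/3$ such that

$$(1-\eta)^3(1-3\eta)(1+\varepsilon)\ge1, \tag{3.2}$$

and put $R=\ln n$, $\delta=R^{-4}$. For an integer $J\le p$, divide $(0,1]$ into intervals $I_1,\dots,I_J$ by the points $[ip/J]/p$, or by the points $i/J$ if $p=\infty$. Their lengths $\ell_i$ lie between $1/(2J)$ and $2/J$. The functions $e_i=\ell_i^{-1/2}\mathbf 1_{I_i}$ are orthonormal.

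From the data (1.5) we compute, for $1\le l\le n$ and $1\le i\le J$,

$$X_{l,i}=\frac1{h_i}\int_{l-1+I_i}dy_t,\qquad h_i^2=\frac{n\ell_i\sigma}{1-3\eta},\qquad \widetilde x_{l,i}=\max\big(-\delta,\min(X_{l,i},\delta)\big). \tag{3.3}$$

Next, independently of the data, we draw independent Poisson variables $M_1,\dots,M_J$ with mean $(1-\eta)n$. We put $\bar M_i=\min(M_i,n)$ and $\widetilde x_i=(\widetilde x_{l,i})_{l\le\bar M_i}$. Finally, we draw $Z_1,\dots,Z_J$, conditionally independent, with the densities $g_{\widetilde x_i}$.

**Proposition 3.1.** *Let $S_*>0$ and $\alpha_0>0$. Suppose that $\sup_t|S(t)|\le S_*$, $Q\in\mathcal Q_n$ and $n^{\alpha_0}\le J\le\min(n,p)$. Then*

$$\Big\|\mathrm{Law}(Z)-\bigotimes_{i=1}^J\mathcal N\big(\vartheta(S,e_i),1\big)\Big\|_{TV}\le C(\ln n)^{4m-3}J^{1/\bar q}\Big(\frac Jn\Big)^{m/2-1}, \tag{3.4}$$

*where $\vartheta=(1-\eta)\sqrt{(1-3\eta)n/\sigma}$ and $C$ may also depend on $S_*,\alpha_0$.*

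**Remark 3.1.** The procedure estimates no characteristic of the noise. The function $f_x$ is affine in each $x_l$. Therefore, for martingale differences shifted by constants, its expectation depends only on those constants.

## 4 Robust asymptotic efficiency

We begin with the lower bound.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $c>0$ such that, for all $n\ge3$ and $1\le p\le\infty$,*

$$\mathbf D_{n,p}\ge c\min\big(1,\ \sqrt n\,p^{-k}+n^{-\gamma}\big). \tag{4.1}$$

*If $\gamma<0$, then $\mathbf D_{n,\infty}\to1$. Both assertions hold already for losses with values in $\{0,1\}$.*

The procedure of Section 3 attains this bound up to a logarithmic factor.

**Theorem 4.2.** *For every $\varepsilon>0$ there is $C>0$ such that, for all $n\ge3$ and $1\le p\le\infty$,*

$$\Delta_{n,p}\le C\big(\sqrt n\,p^{-k}+n^{-\gamma}(\ln n)^{4m-3}\big). \tag{4.2}$$

The two theorems give an exact criterion.

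**Corollary 4.3.** *Let $p=p(n)$ and fix $\varepsilon>0$. Each of the relations $\mathbf D_{n,p}\to0$ and $\Delta_{n,p}\to0$ is equivalent to*

$$k>\frac12+\frac1{(m-2)\bar q}\qquad\text{and}\qquad\lim_{n\to\infty}\frac{p}{n^{1/(2k)}}=\infty. \tag{4.3}$$

**Remark 4.1.** Condition (4.3) does not involve $\varepsilon$. If it fails, the data cannot replace a white noise model of any fixed level, however large. If it holds, a diagonal argument gives $\varepsilon_n\to0$ such that, uniformly over losses with values in $[0,1]$,

$$\mathcal R^0_n(L,0)\le\mathcal R^*_{n,p}(L)\le\mathcal R^0_n(L,\varepsilon_n)+o(1).$$

The first inequality holds because $\mathcal Q_n$ contains the law of $\sqrt\sigma\,w$.

**Remark 4.2.** For the noises (2.1), one kernel serves all the balls $W^k_r$ with $k\ge1$ as soon as $p/\sqrt n\to\infty$. Indeed, the kernel does not depend on $r$, and $W^k_r\subset W^1_r$. Thus adaptive procedures for bounded losses carry over from the white noise model. For $k=1$ this frequency cannot be lowered, as Section 5.2 shows. It should be compared with the frequency $n^{5/6+\delta}$ required in [8] for the quadratic risk.

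We now turn to the assumptions of [8]. For an orthonormal system of 1-periodic functions $\psi_j$ with $|\psi_j|\le\sqrt2$, put $\xi_{(j)}=n^{-1/2}\int_0^n\psi_j\,d\xi$. Condition $\mathbf H_2)$ of [8] asks that the family contain the Wiener law. For noises with the covariance of $\sqrt\sigma\,w$, condition $\mathbf H_1)$ holds if

$$\mathbf L_n=\sup\mathrm{Var}\Big(\sum_jx_j\xi_{(j)}^2\Big)$$

grows more slowly than every power of $n$. The supremum is over the noise family, over such systems, and over vectors with $|x|\le1$ and at most $n$ nonzero coordinates.

In the next two theorems, $\mathbf D_{n,\infty}$ is defined by (1.6) with the indicated family in place of $\mathcal Q_n$.

**Theorem 4.4.** *Let $k=1$ and $\varepsilon>0$. There are families of martingales with independent increments and $\langle\xi\rangle_t=\sigma t$, containing $\sqrt\sigma\,w$, such that*

$$\mathbf L_n\le2\sigma^2+4\ln^4n\qquad\text{and}\qquad\mathbf D_{n,\infty}\to1.$$

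So on $W^1_r$, under $\mathbf H_1)$ and $\mathbf H_2)$, a loss can have Gaussian minimax risk tending to $0$ and robust minimax risk tending to $1$, even with continuous observation.

**Theorem 4.5.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If the noise family contains the processes (2.2) for some fixed $a_*>0$, then $\liminf_{n\to\infty}\mathbf D_{n,\infty}>0$ for all $k,r$ and $0<\varepsilon<\varepsilon_0$.*

## 5 Proofs

### 5.1 Proof of Proposition 3.1

The right side of (3.4) is at least $Cn^{1-m/2}$. We may therefore assume that $n$ is large and neglect terms that decrease faster than every power of $n$.

Let $\mathcal F_{l,i}$ be the $\sigma$-field at the left end of the interval $l-1+I_i$. Write $X_{l,i}=\mu_i+\zeta_{l,i}$ with $\mu_i=h_i^{-1}\int_{I_i}S(t)dt$. Then

$$n\mu_i^2\le\frac CJ,\qquad|\mu_i|\le\frac\delta2,\qquad\mathbf E(\zeta_{l,i}|\mathcal F_{l,i})=0,\qquad\mathbf E(\zeta_{l,i}^2|\mathcal F_{l,i})\le\frac{1-3\eta}n. \tag{5.1}$$

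**Step 1: an auxiliary array.** Put

$$b_{l,i}=\mathbf E(\widetilde x_{l,i}|\mathcal F_{l,i})-\mu_i,\qquad d_{l,i}=\widetilde x_{l,i}-\mathbf E(\widetilde x_{l,i}|\mathcal F_{l,i}).$$

We have $|d_{l,i}|\le2\delta$. The truncation in (3.3) is 1-Lipschitz, so $\mathbf E(d_{l,i}^2|\mathcal F_{l,i})\le(1-3\eta)/n$. Define the unobservable variables

$$x_{l,i}=\mu_i+d_{l,i}\,\mathbf 1\Big\{\sum_{j<l}d_{j,i}^2\le1-2\eta\Big\},\qquad x_i=(x_{l,i})_{l\le\bar M_i}.$$

Then $\mathbf E(x_{l,i}|\mathcal F_{l,i})=\mu_i$. For large $n$, with probability one,

$$|x_{l,i}|\le3\delta,\qquad\sum_{l\le n}x_{l,i}^2\le\Big(\sqrt{1-2\eta+4\delta^2}+\sqrt n\,|\mu_i|\Big)^2\le1-\eta. \tag{5.2}$$

On the event $\Gamma=\{\max_i\sum_{l\le n}d_{l,i}^2\le1-2\eta\}$ one has $\widetilde x_{l,i}-x_{l,i}=b_{l,i}$. The variables $d_{l,i}^2/(4\delta^2)$ lie in $[0,1]$, and $e^{\eta u}\le1+\eta(1+\eta)u$ on this interval. Successive conditioning and Markov's inequality give

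$$\mathbf P(\Gamma^c)\le J\exp\Big(\frac{\eta(1+\eta)(1-3\eta)-\eta(1-2\eta)}{4\delta^2}\Big)=J\exp\Big(-\frac{3\eta^3}{4\delta^2}\Big),$$

which is negligible.

**Step 2: the cost of truncation.** The vector $Z$ has the density $\mathbf E\bigotimes_ig_{\widetilde x_i}$. Put $\beta_i=\sum_{l\le n}|b_{l,i}|$. The Hellinger distance dominates the total variation distance, and its square is subadditive over products. By (5.2) and Lemma A.1,

$$\Big\|\mathbf E\bigotimes_ig_{\widetilde x_i}-\mathbf E\bigotimes_ig_{x_i}\Big\|_{TV}\le\mathbf P(\Gamma^c)+CR\,\mathbf E\Big(\sum_i\beta_i^2\Big)^{1/2}+C\sqrt J\,e^{-R^2/8}. \tag{5.3}$$

Since $|\mu_i|\le\delta/2$,

$$|\widetilde x_{l,i}-X_{l,i}|\le|\zeta_{l,i}|\mathbf 1\{|\zeta_{l,i}|>\delta/2\}\le(2/\delta)^{m-1}|\zeta_{l,i}|^m.$$

Lemma A.3 now yields

$$\beta_i\le C\delta^{1-m}\Big(\frac Jn\Big)^{m/2-1}A_i,\qquad A_i=\frac1{n\ell_i}\sum_{l=1}^n\mathbf E\Big(\int_{l-1+I_i}(1+\kappa_t)dt\,\Big|\,\mathcal F_{l,i}\Big).$$

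By Jensen's inequality and (1.4),

$$\sum_i\mathbf EA_i^{\bar q}\le\frac{2J}n\int_0^n\mathbf E(1+\kappa_t)^{\bar q}dt\le CJ.$$

As $1\le\bar q\le2$, it follows that $\mathbf E(\sum_iA_i^2)^{1/2}\le(\sum_i\mathbf EA_i^{\bar q})^{1/\bar q}\le CJ^{1/\bar q}$. Since $R\delta^{1-m}=(\ln n)^{4m-3}$, the expression (5.3) is bounded by the right side of (3.4).

**Step 3: passage to the signed kernel.** By (5.2) and Lemma A.1, with probability one,

$$\Big\|\bigotimes_ig_{x_i}-\bigotimes_if_{x_i}\Big\|_1\le\prod_i\big(1+\|g_{x_i}-f_{x_i}\|_1\big)-1\le(1+Ce^{-R^2/4})^J-1.$$

This is negligible because $J\le n$.

**Step 4: the expectation of the signed kernel.** Fix $M_1,\dots,M_J$. The function $\bigotimes_if_{x_i}$ is a linear combination of products of distinct variables $x_{l,i}$, with nonrandom functions as coefficients. Each $x_{l,i}$ is measurable at the right end of its time interval, and its conditional mean at the left end is $\mu_i$. These intervals are disjoint. Conditioning backwards in time, we may thus replace every $x_{l,i}$ by $\mu_i$ under the expectation. Averaging over the independent $M_i$ gives

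$$\mathbf E\bigotimes_if_{x_i}=\bigotimes_i\mathbf E\Big(1-\mu_i\frac d{dy}\Big)^{\bar M_i}\varphi .$$

By (5.1), $n^2\mu_i^2\le Cn/J=o(n)$. Lemma A.2 shows that the $i$-th factor is within $Ce^{-cn}$ in $\mathcal L_1$ of $\varphi(\cdot-(1-\eta)n\mu_i)$. As in Step 3, the error of the product is negligible. It remains to note that $(1-\eta)n\mu_i=\vartheta(S,e_i)$. $\square$

### 5.2 Proof of Theorem 4.1

We define each loss on a finite set of signals and set it equal to zero on the rest of $W^k_r$.

**The sampling term.** Let $p<\infty$ and $S_\pm(t)=\pm A\sqrt2\sin(2\pi pt)$ with $A^2=r(1+4\pi^2p^2)^{-k}$. These signals belong to $W^k_r$ and have zero integral over each sampling interval. Under any one noise law they produce the same distribution of the data.

For the loss that indicates a wrong sign, we thus have $\mathcal R^*_{n,p}\ge1/2$. In the white noise model, the sign of $\int S_+dy$ is wrong with probability $\Phi(-A\sqrt{n/((1+\varepsilon)\sigma)})$. Therefore

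$$\mathbf D_{n,p}\ge c\min(1,\sqrt n\,p^{-k}). \tag{5.4}$$

**The jump term.** Since $\mathbf D_{n,p}\ge\mathbf D_{n,\infty}$, we may suppose that the whole path is observed. Fix a nonzero $C^\infty$ function $0\le\chi\le1$ supported in $(0,1)$, and put

$$c_1=\frac{\|\chi\|}{\sqrt{(1+\varepsilon)\sigma}},\qquad c_0=\Phi(c_1)-\frac12 .$$

Take integers $1\le\nu\le J$ and a number $0<a\le1$. Let $\chi_i$ be the 1-periodic function equal to $\chi(Jt-i+1)$ on $[0,1]$. For $\omega\in\{-1,1\}^\nu$ set

$$S_\omega=a\sqrt{\frac Jn}\sum_{i=1}^\nu\omega_i\chi_i,\qquad u=\frac1{c_0}\sqrt{\frac nJ}.$$

The function $|S_\omega|$ does not depend on $\omega$. Let $N$ be a Poisson process with intensity $|S_\omega(t)|/u$, independent of $w$. Let $Q_\omega$ be the law of the noise

$$d\xi_t=\sqrt{\sigma-u|S_\omega(t)|}\;dw_t+u\,\mathrm{sign}\,S_\omega(t)\Big(dN_t-\frac{|S_\omega(t)|}u\,dt\Big). \tag{5.5}$$

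This noise is well defined if $a\le c_0\sigma$, and then $\langle\xi\rangle_t=\sigma t$. Its jump moment satisfies

$$\kappa_t=u^{m-1}|S_\omega(t)|\le Ca(n/J)^{m/2-1}$$

and vanishes outside a fraction $\nu/J$ of the time.

The sum in (1.2) for $S_\omega$ is at most $Ca^2\nu J^{2k}/n$. For integer $k\ge0$ this follows by differentiation, because the supports are disjoint. For other $k$ it follows from Hölder's inequality. Hence $S_\omega\in W^k_r$ and $Q_\omega\in\mathcal Q_n$ provided that

$$a\le c_2,\qquad a\sqrt\nu\le c_2\sqrt n\,J^{-k},\qquad a\nu^{1/q}\le c_2\,\kappa^*J^{1/q}\Big(\frac Jn\Big)^{m/2-1}, \tag{5.6}$$

where $0<c_2\le1$ does not depend on $\kappa^*$.

Under $(S_\omega,Q_\omega)$ the signal cancels the compensator:

$$dy_t=\sqrt{\sigma-u|S_\omega(t)|}\;dw_t+u\,\mathrm{sign}\,S_\omega(t)\,dN_t .$$

Let $\omega$ be uniformly distributed and independent of $(w,N)$. Call $i$ *revealed* if $N$ has a point in $\{\chi_i>0\}$. These events are independent and have a common probability

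$$\pi_0\le\frac nJ\cdot\frac{a\sqrt{J/n}}u=c_0a.$$

The path depends on $\omega$ only through the revealed signs. Given $(w,N)$, the revealed signs and any decision $\widehat\omega\in\{-1,1\}^\nu$, the remaining signs are independent and symmetric. So the number of indices with $\widehat\omega_i=\omega_i$ is stochastically at most $\mathrm{Bin}(\nu,\frac12+\frac12c_0a)$.

In the white noise model take $\widehat\omega_i=\mathrm{sign}\int_0^n\chi_i\,dy$. For every $\omega$, these decisions are correct independently, with probability $\Phi(c_1a)\ge\frac12+c_0a$. The last inequality follows from the concavity of $\Phi$ on $[0,\infty)$.

Now use the loss $L(S_\omega,\widehat\omega)=\mathbf 1\{\#\{i:\widehat\omega_i=\omega_i\}\le j\}$ with the best integer $j$. Lemma A.4 with $t=c_0a$ shows that, under (5.6),

$$\mathbf D_{n,\infty}\ge\max\Big(c\min(1,a\sqrt\nu),\ 1-\frac8{c_0^2a^2\nu}\Big). \tag{5.7}$$

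It remains to choose the parameters. Put

$$\alpha=\frac{m-1}{2k+m-2+2/\bar q}\in(0,1),\qquad J_n=\lceil n^\alpha\rceil .$$

By (1.7), $\frac12-k\alpha=-\gamma=\frac\alpha{\bar q}-(1-\alpha)(\frac m2-1)$. Consequently

$$c\,n^{-\gamma}\le\sqrt n\,J_n^{-k}\le n^{-\gamma}\le J_n^{1/\bar q}(J_n/n)^{m/2-1}\le C\,n^{-\gamma}. \tag{5.8}$$

Take $J=J_n$. For a small constant $c_3>0$, the following choices satisfy (5.6).

- If $q\ge2$, take $\nu=J$ and $a=c_3(J/n)^{m/2-1}$. Then $a\sqrt\nu\ge c_3n^{-\gamma}$.
- If $q<2$ and $\gamma\ge0$, take $\nu=1$ and $a=c_3n^{-\gamma}$.
- If $q<2$ and $\gamma<0$, take $\nu=[n^{-\gamma}]$ and $a=c_3$. Here $\nu\le J$ by (5.8), and $\sqrt\nu\le\nu^{1/q}\le n^{-\gamma}$.

In each case $a\sqrt\nu\ge c_3\min(1,n^{-\gamma})$, and $a\sqrt\nu\to\infty$ if $\gamma<0$. Both assertions follow from (5.4) and (5.7). $\square$

### 5.3 Proof of Theorem 4.2

The bound is trivial if $\gamma\le0$ or $p\le n^{1/(2k)}$. Otherwise $k>1/2$, so the functions in $W^k_r$ are uniformly bounded. Apply Proposition 3.1 with $J=\min(p,J_n)$. By (5.8), its error is at most $Cn^{-\gamma}(\ln n)^{4m-3}$. Markov kernels do not increase the total variation distance, so we may proceed as if $Z$ had exactly the Gaussian law in (3.4).

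Let $P$ be the orthogonal projection onto the span of the $e_i$. Let $T$ be the orthogonal projection onto $\mathcal T=\mathrm{span}\{\phi_j:\varpi_j\le\sqrt\eta\,J\}$. For $f\in\mathcal T$, the Poincaré inequality on each $I_i$ gives

$$\|f-Pf\|\le\frac2{\pi J}\|f'\|\le\sqrt\eta\,\|f\|.$$

Thus the operator $B=TPT$ satisfies $B\ge1-\eta$ on $\mathcal T$. The Gaussian element $U=\vartheta^{-1}B^{-1}T\sum_iZ_ie_i$ of $\mathcal T$ has the mean

$$\bar S=B^{-1}TPS=TS+B^{-1}TP(S-TS).$$

Its covariance $\vartheta^{-2}B^{-1}$ is at most $(1+\varepsilon)\sigma/n$ by (3.2). Add an independent centred Gaussian element to make the covariance exactly $(1+\varepsilon)\sigma/n$ times the identity.

The coordinates of the result have the law of $(n^{-1}\int_0^n\phi_j\,dy)_{\phi_j\in\mathcal T}$ under $\mathbf P^0_{\bar S}$. This statistic is sufficient for signals in $\mathcal T$. Drawing a path from the corresponding conditional distribution, we obtain the law $\mathbf P^0_{\bar S}$. Finally,

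$$\|\mathbf P^0_{\bar S}-\mathbf P^0_S\|_{TV}\le\sqrt{n/\sigma}\,\|\bar S-S\|\le C\sqrt n\,\|S-TS\|\le C\sqrt n\,J^{-k}\le C\big(\sqrt n\,p^{-k}+n^{-\gamma}\big).\qquad\square$$

### 5.4 Proof of Theorem 4.4

Use the construction (5.5) with $k=1$, $m=4$, $q=1$, $\kappa^*=\ln^4n$ and

$$J=[\sqrt n/\ln n],\qquad\nu=[\ln^2n],\qquad a=c_2/2 .$$

For large $n$ we have $\nu\le J$, and the conditions (5.6) hold. Let the family consist of the laws $Q_\omega$ and the law of $\sqrt\sigma\,w$. For the remaining $n$, keep only the latter. The second bound in (5.7) gives $\mathbf D_{n,\infty}\to1$.

For these noises the variables $\xi_{(j)}$ are centred and uncorrelated, with variance $\sigma$. The joint cumulant of $(\xi_{(i)},\xi_{(i)},\xi_{(j)},\xi_{(j)})$ equals $n^{-2}\int_0^n\psi_i^2\psi_j^2\kappa_t\,dt$. Hence

$$\mathrm{Var}\Big(\sum_jx_j\xi_{(j)}^2\Big)=2\sigma^2|x|^2+\frac1{n^2}\int_0^n\Big(\sum_jx_j\psi_j^2(t)\Big)^2\kappa_t\,dt .$$

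Since $|\sum_jx_j\psi_j^2|\le2\sqrt n$ and $\int_0^n\kappa_tdt\le n\ln^4n$, this is at most $2\sigma^2+4\ln^4n$. $\square$

### 5.5 Proof of Theorem 4.5

We test the signal $S_0=0$ with $a=0$ against the constant signal $S_1=\sqrt{\sigma/n}$ with $a=-\tau/n$, where $0\le\tau\le1$. Both pairs are admissible for large $n$.

The laws of $Y_s=y_{ns}/\sqrt{n\sigma}$, $0\le s\le1$, do not depend on $n$. Take as reference measure the law under which $w_s=Y_s-s$ is a Brownian motion. By Girsanov's theorem the two hypotheses have the densities $e^{-w_1-1/2}$ and

$$\Lambda_\tau=\exp\Big(\frac\tau2(1-w_1^2)-\frac{\tau^2}2\int_0^1w_s^2ds\Big).$$

Therefore the error probabilities $u_0,u_1$ of any test satisfy

$$e^{3/2}u_0+u_1\ge\mathbf b(\tau):=\mathbf E\min(e^{1-w_1},\Lambda_\tau).$$

Here $\mathbf b(0)=e^{3/2}\Phi(-2)+\Phi(1)$. As $|\Lambda_\tau-1|\le e^{1/2}|\ln\Lambda_\tau|$, dominated convergence gives

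$$\mathbf b'(0+)=\tfrac12\,\mathbf E(1-w_1^2)\mathbf 1\{w_1<1\}=\tfrac12\varphi(1)>0 .$$

Fix $\tau$ with $\mathbf b(\tau)>\mathbf b(0)$.

In the white noise model of level $(1+\varepsilon)\sigma$, the test $\mathbf 1\{Y_1>2\}$ has the errors $v_0=\Phi(-2/\sqrt{1+\varepsilon})$ and $v_1=\Phi(1/\sqrt{1+\varepsilon})$. By continuity, $e^{3/2}v_0+v_1<\mathbf b(\tau)$ for $\varepsilon$ below some absolute constant $\varepsilon_0$.

Take $L(S_j,i)=(1+\mathbf 1\{i\ne j\}-v_j)/2$ for $i,j\in\{0,1\}$, and $L=0$ for other signals. Then $\mathcal R^0_n(L,\varepsilon)\le1/2$, whereas

$$\mathcal R^*_{n,\infty}(L)\ge\frac12+\frac{\mathbf b(\tau)-e^{3/2}v_0-v_1}{2(1+e^{3/2})}.\qquad\square$$

## 6 Conclusion

For the martingale family (1.3)–(1.4) with known $\sigma$, robust efficiency holds for all bounded losses, in the sense of Corollary 4.3, exactly under condition (4.3). The frequency requirement comes from signals that are invisible on the grid. The smoothness requirement comes from signals absorbed by the compensator of the jumps, and faster sampling cannot remove it. We have not determined whether the logarithm in (4.2) is needed, and we have not treated $\varepsilon=0$ or unbounded losses.

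## 7 Appendix

### A.1 Properties of the kernel (3.1)

**Lemma A.1.** *For $0<\eta<1$ there are $C$ and $R_0$, depending only on $\eta$, with the following property. Let $R\ge R_0$, $\max_l|x_l|\le3R^{-4}$ and $\sum_lx_l^2\le1-\eta$. Then*

$$\|g_x-f_x\|_1\le Ce^{-R^2/4}. \tag{A.1}$$

*Moreover, for every real sequence $\widetilde x$ of the same length, with $\beta=\sum_l|\widetilde x_l-x_l|$,*

$$\int\big(\sqrt{g_x}-\sqrt{g_{\widetilde x}}\big)^2\le C\big(R^2\beta^2+e^{-R^2/4}\big). \tag{A.2}$$

**Proof.** The left side of (A.2) is at most $2$, so we may assume $\beta\le1/R$. Put $s=\sum x_l$, $V=\sum x_l^2$ and $v=1-V\in[\eta,1]$. Define $\widetilde s,\widetilde V$ in the same way. Then $|\widetilde s-s|\le1/R$ and $\widetilde V\le V+3/R\le V+\eta/2$. Every estimate below for $\widetilde x$ also applies to $\widetilde x=x$.

Let $F_x(z)=\prod_l(1+zx_l)$. For every real $\lambda$,

$$f_{\widetilde x}(y)=\frac1{2\pi}\int_{\mathbb R}e^{z^2/2-zy}F_{\widetilde x}(z)\,dt,\qquad z=\lambda+it. \tag{A.3}$$

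This follows by differentiating the same formula for $\varphi$. The inequality $|1+\zeta|^2\le\exp(2\,\mathrm{Re}\,\zeta+|\zeta|^2)$ gives

$$|F_{\widetilde x}(z)|\le\exp\big(\widetilde s\lambda+\widetilde V|z|^2/2\big). \tag{A.4}$$

*The tails.* Apply (A.3) at the point $\widetilde s+y$ with $\lambda=y/2$. By (A.4),

$$|f_{\widetilde x}(\widetilde s+y)|\le\frac{e^{\lambda^2-\lambda y}}{2\pi}\int e^{-\eta t^2/4}dt\le Ce^{-y^2/4}.$$

Since $|\widetilde s-s|\le1/R$, we get

$$\int_{|y|>R}|f_{\widetilde x}(s+y)|\,dy\le Ce^{-R^2/4}. \tag{A.5}$$

*The central range.* Let $|y|\le R$ and $\lambda=y/v$, so that $|\lambda|\le R/\eta$. Write $\varphi_v$ for the $\mathcal N(0,v)$ density. Since $vz^2/2-zy=-y^2/(2v)-vt^2/2$, formula (A.3) becomes

$$f_{\widetilde x}(s+y)=\varphi_v(y)\int_{\mathbb R}G_{\widetilde x}(\lambda+it)\,\varphi_{1/v}(t)\,dt,\qquad G_{\widetilde x}(z)=F_{\widetilde x}(z)\,e^{-sz+Vz^2/2}. \tag{A.6}$$

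By (A.4),

$$|G_{\widetilde x}(z)|\le\exp\Big((\widetilde s-s)\lambda+\frac{\widetilde V+V}2\lambda^2+\frac{\widetilde V-V}2t^2\Big)\le C\exp\Big(\frac{R^2}{\eta^2}+\frac{\eta t^2}4\Big).$$

Also $\varphi_{1/v}(t)\le e^{-\eta t^2/2}$. So the region $|t|>4R\eta^{-3/2}$ contributes at most $Ce^{-3R^2/\eta^2}\le Ce^{-R^2}$ to the integral in (A.6).

In the remaining region $|z|\le CR$, and $|zx_l|\le1/2$ for large $R_0$. For $|\zeta|\le1/2$ one has $|\ln(1+\zeta)-\zeta+\zeta^2/2|\le|\zeta|^3$. As $\sum|x_l|^3\le3R^{-4}$, it follows that $|G_x(z)-1|\le C/R$. Furthermore,

$$\Big|\frac{G_{\widetilde x}(z)}{G_x(z)}-1\Big|=\Big|\prod_l\Big(1+\frac{z(\widetilde x_l-x_l)}{1+zx_l}\Big)-1\Big|\le e^{2|z|\beta}-1\le CR\beta .$$

Thus, for $|y|\le R$ and large $R_0$,

$$f_x(s+y)\ge\tfrac12\varphi_v(y),\qquad|f_{\widetilde x}(s+y)-f_x(s+y)|\le C(R\beta+e^{-R^2})\,\varphi_v(y). \tag{A.7}$$

*The two bounds.* We have $\|g_x-f_x\|_1\le2\int f_x^-$, so (A.1) follows from (A.5) and the first inequality in (A.7).

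On the central range, $\big((f_x^+)^{1/2}-(f_{\widetilde x}^+)^{1/2}\big)^2\le(f_x-f_{\widetilde x})^2/f_x$. Outside it, this square is at most $|f_x|+|f_{\widetilde x}|$. By (A.5) and (A.7),

$$\int\Big(\sqrt{f_x^+}-\sqrt{f_{\widetilde x}^+}\Big)^2\le C\big(R^2\beta^2+e^{-R^2/4}\big).$$

Since $\int f_x^+\ge1$, the function $\sqrt{g_x}$ is the metric projection of $(f_x^+)^{1/2}$ onto the unit ball of $\mathcal L_2(\mathbb R)$. The same holds for $\widetilde x$. This projection does not increase distances, which proves (A.2). $\square$

### A.2 Poisson averaging

**Lemma A.2.** *Let $M$ be a Poisson variable with mean $(1-\eta)n$, let $\bar M=\min(M,n)$ and let $\mu\in\mathbb R$. Then*

$$\Big\|\mathbf E\Big(1-\mu\frac d{dy}\Big)^{\bar M}\varphi-\varphi\big(\cdot-(1-\eta)n\mu\big)\Big\|_1\le3\exp\big(n^2\mu^2-\eta^2n/2\big).$$

**Proof.** The norms of the Hermite polynomials give $\|\varphi^{(j)}\|_1\le\sqrt{j!}$. Also $\mathbf E\binom Mj=((1-\eta)n)^j/j!$. Hence, with absolute convergence in $\mathcal L_1$,

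$$\mathbf E\Big(1-\mu\frac d{dy}\Big)^M\varphi=\sum_{j\ge0}\frac{(-(1-\eta)n\mu)^j}{j!}\varphi^{(j)}=\varphi\big(\cdot-(1-\eta)n\mu\big).$$

Since $\mathbf 1\{M>n\}\le(1-\eta)^{n-M}$, replacing $M$ by $\bar M$ changes the left side by at most

$$2\,\mathbf E\,(1-\eta)^{n-M}\sum_j\binom Mj|\mu|^j\sqrt{j!}=2\big((1-\eta)e^\eta\big)^n\sum_j\frac{(n|\mu|)^j}{\sqrt{j!}} .$$

Here $(1-\eta)e^\eta\le e^{-\eta^2/2}$. The Cauchy–Schwarz inequality with the weights $2^{-j}$ bounds the last sum by $\sqrt2\,e^{n^2\mu^2}$. $\square$

### A.3 Moments of the noise increments

**Lemma A.3.** *Under (1.3) and (1.4), for $0\le s<t\le\min(s+1,n)$,*

$$\mathbf E\big(|\xi_t-\xi_s|^m\,\big|\,\mathcal F_s\big)\le C\,\mathbf E\Big(\int_s^t(1+\kappa_u)\,du\,\Big|\,\mathcal F_s\Big).$$

**Proof.** The first order Taylor remainder of $|\cdot|^m$ at a point $y$, with increment $x$, is at most $C(|y|^{m-2}x^2+|x|^m)$. Let $\tau\ge s$ belong to a localizing sequence such that $\xi_u-\xi_s$ is bounded for $s\le u<\tau$. Put $H(u)=\mathbf E(|\xi_{u\wedge\tau}-\xi_s|^m|\mathcal F_s)$. Itô's formula, condition (1.3) and the bound $|y|^{m-2}\le1+|y|^m$ show that $H$ is almost surely bounded and that, for $s\le t'\le t$,

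$$H(t')\le C\int_s^{t'}H(u)\,du+C\,\mathbf E\Big(\int_s^t(1+\kappa_u)\,du\,\Big|\,\mathcal F_s\Big).$$

Gronwall's inequality and Fatou's lemma complete the proof. $\square$

### A.4 Separation of binomial laws

**Lemma A.4.** *Let $0<t\le c_0<1/2$ and $\nu\ge1$. Put $B_j(x)=\mathbf P(\mathrm{Bin}(\nu,\frac12+x)>j)$. Then, with $c>0$ depending only on $c_0$,*

$$\max_j\big(B_j(t)-B_j(t/2)\big)\ge\max\Big(c\min(1,t\sqrt\nu),\ 1-\frac8{\nu t^2}\Big).$$

**Proof.** Chebyshev's inequality with $j=[\nu(\frac12+\frac34t)]$ gives the second bound. It implies the first one when $\nu t^2\ge16$.

If $\nu t^2<16$, take $j=[(\nu-1)/2]$. Then $\nu-1-2j\in\{0,1\}$, and for $0\le x\le t$,

$$B_j'(x)=\nu\binom{\nu-1}j2^{1-\nu}(1-4x^2)^j(1-2x)^{\nu-1-2j}\ge c\sqrt\nu .$$

Integration over $[t/2,t]$ gives the result. $\square$
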